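# The Hájek empirical process under a Lindeberg condition: a short proof by coupling

Claude

*Autonomous unpublished manuscript*

*Il processo empirico di Hájek sotto una condizione di Lindeberg: una breve dimostrazione*

**Abstract** A theorem of Conti gives a Brownian bridge limit for the Hájek empirical process. It concerns almost every i.i.d. population, sampled by high entropy designs with non-random inclusion probabilities and a positive limiting sampling fraction. We give a short proof, based on an elementary coupling of rejective and Poisson sampling. The original statement lacks a Lindeberg condition on the inclusion probabilities, and an example shows that it is false without one. Under the other assumptions, we prove that this condition is sufficient, and also necessary unless the study variable is constant. The proof therefore covers every case in which the original statement is true.

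**Abstract** *Si dimostra, accoppiando il campionamento di Poisson con quello di Poisson condizionato, un teorema di Conti sul processo empirico di Hájek, per popolazioni i.i.d. e disegni ad alta entropia con probabilità di inclusione non aleatorie. Alle ipotesi originali va aggiunta una condizione di Lindeberg, che risulta anche necessaria se la variabile di interesse non è costante.*

**Key words:** Rejective sampling, Poisson sampling, coupling, empirical processes, Lindeberg condition

## 1 Introductory remarks

Limit theorems for samples of fixed size must deal with dependence among the sampled units. The classical remedy is to compare the design with one that selects units independently. Hájek did this for linear statistics, first under simple random sampling [10] and then, with much more effort, under rejective sampling [11]. Proposition 1 of Conti [6], stated there without proof, is a functional version: conditionally on the population, the rescaled error of the Hájek estimator of the distribution function converges to a time-changed Brownian bridge. The subject is developed further in [7], [8].

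The usual route to such results treats finite-dimensional convergence and tightness separately. In [2] the first comes from a central limit theorem for the design, and the second from bounds on correlations up to order four. In [1], [16] Hájek's theory of rejective sampling is combined with an equicontinuity argument under entropy conditions. Recent maximal inequalities are in [17] and [12]. The proof in [12] is short and elementary, but the resulting limit theorem assumes finite-dimensional convergence, and inclusion probabilities bounded away from zero. These papers also treat settings not considered here, such as general function classes or inclusion probabilities correlated with the study variable.

Our proof avoids both steps for the dependent design. We couple a rejective sample with a Poisson sample so that they disagree on unit $i$ with probability $O(\pi_i/\sqrt N)$. The units on which they disagree are chosen independently of the population values, so their contribution vanishes by the Glivenko–Cantelli argument. What is left is a partial sum process of independent variables. No limit theorem for rejective sampling, local limit theorem, or inclusion probability of order two or more is used.

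Several ingredients are known. Nesting a fixed size sample with a random size one is the idea of [10]. Stochastic monotonicity given the sum goes back to Efron [9], and was used for conditional limit theorems by Nerman and by Janson (see [15]). The sequential selection rule is standard [3], and identity (7) below is the pivotality computation familiar from the Margulis–Russo formula. What appears to be new is to tune the Poisson design so that $n$ is the *median* of its size, rather than the mean. This gives an exact formula for the probability of disagreement, and the formula yields its own bound.

The statement in [6] needs one correction, condition (L) below. We prove the theorem under (L) in Section 3, and the necessity of (L) in Section 4. Section 5 shows that the assumptions of [6] do not imply (L). This correction concerns the statement in [6]; we make no claim about the versions in [7], [8].

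## 2 Basic concepts and assumptions

The units $1,\dots,N$ carry real values $y_1,\dots,y_N$. Write $I_i(y)=I(y_i\le y)$ and $F_N=N^{-1}\sum_i I_i$. A design $P$ is the law of the vector $D\in\{0,1\}^N$ of sample indicators. Its inclusion probabilities $\pi_i=E[D_i]>0$ are non-random and may depend on $N$. For a design of fixed size $n$, put

$$
\hat N=\sum_i\frac{D_i}{\pi_i},\qquad \hat F_H=\frac1{\hat N}\sum_i\frac{D_i}{\pi_i}I_i,\qquad W_N^H=\sqrt n\,(\hat F_H-F_N).
$$

These functions belong to $l^\infty[-\infty,+\infty]$, whose sup-norm is denoted by $\|\cdot\|$.

In the *Poisson design* with parameters $p_i$, the indicators are independent with means $p_i$. Conditioning it on sample size $n$ gives a *rejective design*, whose inclusion probabilities generally differ from the $p_i$.

We use the following assumptions from [6].

- **A1.** The population size $N$ tends to infinity.
- **A2.** For each $N$, the $y_i$ are realizations of i.i.d. variables $Y_i$ with distribution function $F$.
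- **A3.** The design $P$ has fixed size $n$, with $n/N\to f>0$ and $d_N/N\to d>0$, where $d_N=\sum_i\pi_i(1-\pi_i)$.
- **A4.** If $P_R$ is the rejective design with the same $\pi_i$, then $d_H(P,P_R)=\sum_s\big(\sqrt{P(s)}-\sqrt{P_R(s)}\big)^2\to0$, the sum being over all samples $s$.
- **A5.** $N^{-1}\sum_i\pi_i^{-1}\to A<\infty$.

In [6], A5 also requires $\sum_{i\le N}(i\pi_i)^{-2}$ to have a finite limit. We do not need this. Note that $A-1\ge d>0$. The Lindeberg condition is

$$
L_N(\varepsilon)=\frac1N\sum_i\frac1{\pi_i}\,I\Big(\frac1{\pi_i}>\varepsilon\sqrt N\Big)\to0\quad\text{for every }\varepsilon>0. \tag{L}
$$

It holds, for instance, if $\sqrt N\min_i\pi_i\to\infty$, or if $\sum_i\pi_i^{-2}=o(N^{3/2})$.

The symbols $\mathbb P,\mathbb E$ refer to the $Y_i$. The symbols $\Pr,E,o_p,O_p$ refer to the selection of samples, with the population held fixed.

The main proof uses three classical facts.

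**Newton's inequality** ([13], Section 2.22). The elementary symmetric polynomials $e_r$ of positive numbers satisfy $e_{r-1}e_{r+1}\le e_r^2$.

**Hoeffding's inequality** [14]. A sum of independent centered variables, with ranges of lengths $a_i$, exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-2\varepsilon^2/\sum_i a_i^2)$.

**Donsker's theorem for independent arrays** [18]. For each $N$, let $\xi_1,\dots,\xi_N$ be independent and centered, with variances $v_i$ such that $V_N=\sum_iv_i\to V\in(0,\infty)$. Suppose that

$$
\sum_iE\big[\xi_i^2I(|\xi_i|>\varepsilon)\big]\to0\quad\text{for every }\varepsilon>0. \tag{1}
$$

Then the polygonal line $S_N$ through the points $\big(V_N^{-1}\sum_{i\le k}v_i,\ \sum_{i\le k}\xi_i\big)$, $0\le k\le N$, converges weakly in $C[0,1]$ to $\sqrt V$ times a standard Brownian motion.

## 3 Main result

**Proposition 1.** *Assume A1–A5 and (L). With $\mathbb P$-probability 1, conditionally on the population values,*

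$$
W_N^H\ \Rightarrow\ \sqrt{f(A-1)}\;B\circ F\quad\text{in }l^\infty[-\infty,+\infty], \tag{2}
$$

*where $B$ is a Brownian bridge.*

The function $F$ need not be continuous, and the $\pi_i$ need not be bounded away from zero. The proof uses two lemmas. The first contains all that we need to know about rejective sampling.

**Lemma 1.** *Let $P_R$ be a rejective design with inclusion probabilities $\pi_i>0$ and with $d_N>0$. One can construct jointly a sample $D$ with law $P_R$ and a Poisson sample $D^*$ with parameters $\pi_i$, such that*

$$
\Pr(D_i\ne D_i^*)\le\frac{2\sqrt N}{d_N}\,\pi_i,\qquad i=1,\dots,N. \tag{3}
$$

*Proof.* Units with $\pi_i=1$ can be put in both samples and removed. This lowers $N$ and leaves $d_N$ unchanged, so assume that all $\pi_i<1$. Then $0<n<N$, and $P_R$ gives each set $s$ of size $n$ a probability proportional to $\prod_{i\in s}\omega_i$, where $\omega_i=p_i/(1-p_i)\in(0,\infty)$.

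Let $M$ be distributed as the size of a Poisson sample with parameters $p_i$. Multiplying all the $\omega_i$ by a common factor does not change $P_R$. As the factor runs over $(0,\infty)$, the probability $\Pr(M\ge n)$ moves continuously from 0 to 1. We may therefore choose the $p_i$ so that

$$
\Pr(M\ge n)=1/2. \tag{4}
$$

*Nested samples.* Take independent uniform variables $U_1,\dots,U_N$ on $(0,1)$. For each $m=0,\dots,N$, draw a sample $D^{(m)}$ of size $m$ by visiting the units in order. If $r$ places remain on reaching unit $i$, select it when

$$
U_i\le q_i(r)=\frac{\omega_ie_{r-1}}{\omega_ie_{r-1}+e_r}. \tag{5}
$$

Here $e_r=e_r(\omega_{i+1},\dots,\omega_N)$, with $e_0=1$ and $e_{-1}=e_{N-i+1}=0$. Under the Poisson design, $q_i(r)$ is the probability that $i$ is selected, given that exactly $r$ of the units $i,\dots,N$ are. Hence $D^{(m)}$ has the law of the Poisson sample conditioned on size $m$.

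By Newton's inequality, $q_i(r)\le q_i(r+1)$. So the draws for $m$ and $m+1$ agree until the latter takes an extra unit. After that they have equally many places left, and agree to the end. Thus $D^{(m)}\le D^{(m+1)}$ coordinatewise.

*Probability of disagreement.* Take $M$ independent of the $U_i$, and set $D=D^{(n)}$ and $D'=D^{(M)}$. Then $D$ has law $P_R$, while $D'$ is a Poisson sample with parameters $p_i$ and size $M$. Let $\sigma=1$ if $M\ge n$, and $\sigma=-1$ otherwise. The sign $\sigma$ is independent of $D$, and $E[\sigma]=0$ by (4). Since the samples are nested,

$$
\delta_i:=\Pr(D_i\ne D_i')=E[\sigma(D_i'-D_i)]=E[\sigma(D_i'-p_i)]. \tag{6}
$$

Condition on the coordinates $D_j'$, $j\ne i$. If their sum is $n-1$, then $\sigma=2D_i'-1$. Otherwise they determine $\sigma$, and the contribution to (6) is zero. Therefore

$$
\begin{aligned}
\delta_i&=2p_i(1-p_i)\Pr\Big(\sum_{j\ne i}D_j'=n-1\Big)\\
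&=2(1-p_i)\Pr(D_i'=1,\ M=n)=\kappa\,\pi_i(1-p_i),
\end{aligned}\tag{7}
$$

where $\kappa=2\Pr(M=n)\le1$ by (4).

To bound $\kappa$, note that $|p_i-\pi_i|=|E[D_i'-D_i]|\le\delta_i$, so (7) gives $\kappa\pi_i(1-\pi_i)\le2\delta_i$. Summing over $i$ and using (6),

$$
\kappa\,d_N\le2E[\sigma(M-E[M])]\le2\sqrt{\operatorname{Var}M}\le\sqrt N .
$$

Hence $\delta_i\le\pi_i\sqrt N/d_N$.

Finally, modify each $D_i'$ independently into a Bernoulli variable $D_i^*$ of mean $\pi_i$, with $\Pr(D_i^*\ne D_i')=|p_i-\pi_i|\le\delta_i$. Then $\Pr(D_i\ne D_i^*)\le2\delta_i$, which proves (3). ∎

The second lemma is the usual Glivenko–Cantelli argument, with weights.

**Lemma 2.** *Assume A2. For each $N$, let $a_1,\dots,a_N$ be real random variables, jointly independent of the $Y_i$, with $E\sum_ia_i^2=O(N^{-1/2})$. Then, with $\mathbb P$-probability 1,*

$$
R_N:=\Big\|\sum_ia_i(I_i-F)\Big\|=o_p(1).
$$

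*Proof.* Treating positive and negative parts separately, assume $a_i\ge0$. By Markov's inequality, $\sum_ia_i^2\le N^{-1/4}$ with probability tending to 1. Setting all weights to zero outside this event, assume that the bound always holds.

Fix the weights. The $Y_i$ have the joint law of the $F^{-1}(T_i)$, with $T_i$ independent and uniform on $(0,1)$. In this representation $R_N\le\sup_{0\le t\le1}|H(t)|$, where $H(t)=\sum_ia_i\{I(T_i\le t)-t\}$. By monotonicity of the indicators, this supremum exceeds $\max_{1\le j\le N}|H(j/N)|$ by at most $N^{-1}\sum_ia_i\le N^{-1/2}$. Hoeffding's inequality gives

$$
\mathbb P(R_N>\varepsilon+N^{-1/2})\le2N\exp(-2\varepsilon^2N^{1/4}).
$$

Averaging over the weights and summing over $N$, we get

$$
\mathbb E\sum_N\Pr(R_N>\varepsilon+N^{-1/2})<\infty .
$$

So, with $\mathbb P$-probability 1, the terms of this series tend to zero for every rational $\varepsilon>0$. ∎

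*Proof of Proposition 1.* By the Cauchy–Schwarz inequality, the total variation distance between $P$ and $P_R$ is at most $\sqrt{d_H(P,P_R)}$. By A4 we may thus assume $P=P_R$, and take $D,D^*$ from Lemma 1, independently of the $Y_i$. We shall apply Lemma 2 three times, and we fix population values outside the three null sets. The first application, with $a_i=1/N$, gives $\|F_N-F\|\to0$.

*Step 1: passage to Poisson sampling.* This step does not use (L). Put

$$
\xi_i=\frac1{\sqrt N}\Big(\frac{D_i^*}{\pi_i}-1\Big),\qquad c_i=\frac{D_i-D_i^*}{\pi_i\sqrt N},\qquad X_N=\sum_i\xi_i(I_i-F_N).
$$

Since $\sum_i(I_i-F_N)=0$,

$$
W_N^H=\sqrt{\frac nN}\,\frac N{\hat N}\Big\{X_N+\sum_ic_i(I_i-F)+(F-F_N)\sum_ic_i\Big\}. \tag{8}
$$

By (3), A3 and A5,

$$
E\sum_ic_i^2\le\frac{2\sqrt N}{d_N}\cdot\frac1N\sum_i\frac1{\pi_i}=O(N^{-1/2}),\qquad E\sum_i|c_i|\le\frac{2N}{d_N}=O(1).
$$

The first bound and Lemma 2 show that the second term in the braces of (8) is $o_p(1)$ in norm. The second bound and $\|F_N-F\|\to0$ show the same for the third term.

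The $\xi_i$ are independent and centered, with variances $v_i=(\pi_i^{-1}-1)/N$ and total variance $V_N\to A-1$. Hence $\hat N/N=1+N^{-1/2}\sum_i(\xi_i+c_i)=1+o_p(1)$. We conclude that, in sup-norm,

$$
W_N^H=\big(\sqrt f+o_p(1)\big)\big(X_N+o_p(1)\big). \tag{9}
$$

*Step 2: the limit under Poisson sampling.* Since $|\xi_i|\le1/(\pi_i\sqrt N)$, the sum in (1) is at most $L_N(\varepsilon)$, which tends to zero. List the units in increasing order of $y_i$, breaking ties by label, and form the polygonal line $S_N$ in this order. By Donsker's theorem, $S_N$ converges weakly to $\sqrt{A-1}$ times a Brownian motion. Moreover,

$$
X_N=S_N\circ G_N-S_N(1)F_N,\qquad\text{where }G_N=\frac1{V_N}\sum_iv_iI_i .
$$

Apply Lemma 2 to the non-random weights $a_i=v_iI(\pi_i^{-1}\le\sqrt N)$, for which $\sum_ia_i^2\le V_N/\sqrt N$. The omitted weights add up to at most $L_N(1)\to0$. It follows that $\|G_N-F\|\to0$.

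As $(S_N)$ is tight in $C[0,1]$, we obtain $X_N=S_N\circ F-S_N(1)F+o_p(1)$ in sup-norm. The map $x\mapsto x\circ F-x(1)F$ is continuous from $C[0,1]$ to $l^\infty[-\infty,+\infty]$, and it sends Brownian motion to $B\circ F$. Hence $X_N\Rightarrow\sqrt{A-1}\,B\circ F$, and (9) gives (2). ∎

## 4 Necessity of the Lindeberg condition

If $F$ is a point mass, both sides of (2) vanish and no condition is needed. In every other case (L) is forced by the conclusion.

**Proposition 2.** *Assume A1–A5, and suppose that $F$ is not a point mass. If (2) holds with $\mathbb P$-probability 1, then (L) holds.*

We use the converse of Lindeberg's theorem ([5], Theorem 7.2.1). Let $\eta_1,\dots,\eta_N$ be, for each $N$, independent and centered, with total variance tending to $V\in(0,\infty)$. Suppose that they tend to zero in probability uniformly in $i$, and that their sum converges in law to $\mathcal N(0,V)$. Then they satisfy (1).

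*Proof.* Choose $y$ with $t=F(y)\in(0,1)$, and put $V=(A-1)t(1-t)$. By (2) and (9), $X_N(y)\Rightarrow\mathcal N(0,V)$ with $\mathbb P$-probability 1. Let $\eta_i=\xi_i\{I(Y_i\le y)-t\}$. Then

$$
\sum_i\eta_i-X_N(y)=(F_N(y)-t)\sum_i\xi_i=o_p(1).
$$

By bounded convergence, $\sum_i\eta_i\Rightarrow\mathcal N(0,V)$ under the joint law of the population and $D^*$.

Under this law the $\eta_i$ are independent and centered, their total variance tends to $V$, and their first absolute moments are at most $2/\sqrt N$. So they satisfy (1). Since $|\eta_i|\ge\min(t,1-t)|\xi_i|$, the $\xi_i$ satisfy (1) as well.

If $\pi_i^{-1}>\varepsilon\sqrt N\ge2$, then with probability $\pi_i$ we have $\xi_i\ge1/(2\pi_i\sqrt N)>\varepsilon/2$. Thus, for large $N$,

$$
L_N(\varepsilon)\le4\sum_iE\big[\xi_i^2I(|\xi_i|>\varepsilon/2)\big]\to0 . \qquad ∎
$$

## 5 An example

The following design satisfies all the assumptions of [6], but not (L). Set

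$$
\pi_{2k^3}=k^{-2},\qquad\pi_{2k^3-1}=1-k^{-2}\qquad(k\ge2),
$$

and $\pi_i=1/2$ for all other $i$. For even $N$, the first $N$ of these numbers add up to $n=N/2$. Any numbers in $(0,1)$ with an integer sum are the inclusion probabilities of a rejective design [4], and we take this design as $P$. For odd $N$, use the design for $N-1$ and include unit $N$ with certainty.

Then A4 is trivial, and A3 holds with $f=1/2$ and $d=1/4$. With $K=\lfloor(N/2)^{1/3}\rfloor$,

$$
\frac1N\sum_i\frac1{\pi_i}=2+\frac1N\sum_{k\le K}k^2+o(1)\to A=\frac{13}6 .
$$

The sum $\sum_{i\le N}(i\pi_i)^{-2}$ also has a finite limit: the term with $i=2k^3$ equals $1/(4k^2)$, and every other term is at most $4/i^2$. However, for large $N$,

$$
L_N(1)=\frac1N\sum_{N^{1/4}<k\le K}k^2\to\frac16 .
$$

By Proposition 2, the conclusion of Proposition 1 of [6] fails for every $F$ that is not a point mass.

The failure can also be seen directly. Since $E|\xi_i|\le2/\sqrt N$, replacing the $\xi_{2k^3}$ by zero changes $X_N$ by at most $2K/\sqrt N\to0$ in mean norm. The remaining units have $\pi_i\ge1/2$, and their total variance tends to 1. Step 2 applies to them, and (9) gives

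$$
W_N^H\Rightarrow\sqrt{1/2}\;B\circ F
$$

with $\mathbb P$-probability 1, whereas (2) would give the constant $\sqrt{7/12}$. The units $2k^3$ contribute to $A$, but they are sampled too rarely to affect the limit law.
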